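\documentclass[a4paper,journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Inverting Decimation for Greedy Sigma-Delta Quantization of Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Sigma-Delta ($\sd$) bit-stream can be recovered exactly from its decimated version. We treat the greedy $r$th order scheme, which has $2^r$ levels, started at a finite time with oversampling rate $\lambda$ and followed by $k$ moving averages and down-sampling. At any fixed output rate, even below the Nyquist rate, two streams with the same decimated version can first differ only at a decision whose margin is exponentially small in $k$, up to a power of $\lambda$. Hence, with a uniformly random initial state, $k=O(\log\lambda)$ determines a record of polynomial length with high probability. At a fixed output rate above the Nyquist rate we find the exact threshold. Suppose that the initial state is random, and that an input bounded away from full scale carries random bandlimited noise of amplitude $\sigma\gg\lambda^{-r-1}$, as well as a random offset if $r=1$. Then a given block of bits far from the start is determined with probability tending to one if and only if $k\geq r+2$.
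\end{abstract}

\section{Introduction}

An oversampling analog-to-digital converter works in two stages. A Sigma-Delta ($\sd$) modulator turns a bandlimited input into a fast stream of coarse symbols, $\lambda$ per Nyquist interval. A decimator then passes this stream through $k$ moving averages of length $N$ and keeps one value in every $N$. Daubechies and Saab \cite{DS} proved that, for a stable one-bit scheme of order $r$ and an output rate above the Nyquist rate, $k=r$ averages preserve the $O(\lambda^{-r})$ accuracy of the modulator.

Their theorem describes what decimation retains of the \emph{function}. In this note we ask what it retains of the \emph{bits}: can decimation be undone? One expects not. The decimator is a linear map with a very large kernel, and it is built to remove the high frequencies that distinguish one bit pattern from another. Nevertheless, for the greedy scheme and under mild randomization, the answer is yes. For example, take the one-bit first order scheme, with a random initial state and a small random offset and noise at its input. After three averages, slightly more than one output per Nyquist interval determines all the bits of a given block far from the start, with probability tending to one. Two averages do not suffice. With $O(\log\lambda)$ averages, a random initial state is all that is needed, and the output rate may even lie below the Nyquist rate.

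\subsection{Preliminaries}
We write $\hat g(\omega)=\int g(t)e^{-\ii\omega t}dt$ and call the support of the distribution $\hat g$ the spectrum of $g$. Let $\B$ be the set of real continuous functions with $|f|\leq1$ and spectrum in $[-\pi,\pi]$. Put $\br{x}=1+|x|$, and let $\|x\|$ be the distance from $x$ to $\Z$. We often use a Schwartz function $\psi\geq0$ with arbitrarily narrow spectrum around $0$ and with $\psi\geq1$ on a given bounded interval. It is obtained by squaring and rescaling a real Schwartz function with compact spectrum.

For $N=2\rho+1\geq3$, define
\[
(\Delta h)_n=h_n-h_{n-1},\qquad (Sh)_n=\frac1N\sum_{m=-\rho}^{\rho}h_{n-m}.
\]
Since $N(S\Delta h)_n=h_{n+\rho}-h_{n+\rho-N}$, for every $k\geq1$,
\begin{equation}\label{eq:comb}
N^k(S^k\Delta^kh)_{iN}\ \text{ is the $k$th backward difference of the sequence }\ i\mapsto h_{iN+k\rho}.
\end{equation}

\subsection{$\sd$ quantization and prior work}
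Fix $r\geq1$ and $\lambda\geq1$. A \emph{run} of the greedy $r$th order scheme consists of an input $f\in\B$, states $(u_n)_{n>-r}$ and outputs $(q_n)_{n\geq1}$ such that
\begin{equation}\label{eq:run}
(\Delta^ru)_n=f(n/\lambda)-q_n,\qquad q_n\text{ is an odd integer},\qquad |u_n|\leq1 .
\end{equation}
We set $q_n=0$ for $n\leq0$. The input and the initial state $(u_{1-r},\dots,u_0)$ determine the run, except at ties $|u_n|=1$, which may be broken arbitrarily. The \emph{margin} $1-|u_n|$ is the distance from the quantizer's input to the nearest threshold. If $|f|<1$, at most $2^r$ levels are used, and $r=1$ is the classical one-bit scheme. We call the $q_n$ bits for every $r$.

Work on decimation has concentrated on the approximation error. Candy \cite{Candy} recommended $k=r+1$ on the basis of a white noise model. The deterministic bounds of \cite{DS} were carried over to finite frames by Lin \cite{Lin1,Lin2}. Nonlinear decoders that seek an input consistent with the data were studied by Thao and Vetterli \cite{TV}, and Lee \cite{Lee} recently applied an iterative decoder after the decimator, for constant inputs. These works estimate the input and not the bits.

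The closest exact recovery results that we know are the following. Landau and Miranker \cite{LM}, using an argument of Beurling, showed that a finite energy bandlimited function is determined by the \emph{ideal} low-pass part of a strictly increasing function of it. The same positivity argument underlies Chow's theorem on threshold functions \cite{Chow}, and we borrow it here. Digital straight segments, which correspond to $r=1$ and constant input, are determined by their least squares lines \cite{MSZ}. Arbitrary binary sequences can be identified from the down-sampled output of a generic autoregressive filter \cite{SHKP}, but each output must then carry $N$ bits. None of these results applies to the decimator, which aliases and whose outputs carry only $k\log_2N+O(1)$ bits each. We also use the propagation of smallness from an arc, in the manner of Borwein and Erd\'elyi \cite{BE}, and the familiar fact that randomization makes the states uniform and decorrelated (cf.\ \cite{CG}).

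\section{Main results}
As in \cite{DS}, but with the number $k\geq1$ of averages left free, the \emph{decimated stream} of a run is
\[
y_j:=(S^kq)_{jN},\qquad j\in\Z .
\]
It has $\lambda':=\lambda/N$ entries per Nyquist interval. Tildes refer to a second run with the same $r$ and $\lambda$, but with any input in $\B$ and any initial state. Thus the decoder knows neither the input nor the initial state. The first theorem places no restriction on $\lambda'$.

\begin{theorem}\label{thm:any}
There is a constant $C$, depending only on $r$, such that the following hold with
\[
\mathcal D:=CN^2\lambda^{2r}e^{-k\min(1,\lambda')/100}.
\]
\begin{enumerate}
\item[(i)] If the bits of two runs first differ at $n_0$, and $\tilde y_j=y_j$ for all $j\leq n_0/N+2k$, then $1-|u_{n_0}|\leq\mathcal D$.
\item[(ii)] Fix any $f\in\B$ and $n\geq1$, and let the initial state be uniform on $[-1,1]^r$. With probability at least $1-n\mathcal D$, every run with $\tilde y_j=y_j$ for all $j\leq n/N+2k$ has the same first $n$ bits.
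\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\lambda'>0$ and $n$ polynomial in $\lambda$, we may take $k=O(\log\lambda)$. This holds even when $\lambda'<1$, where the decimator aliases the signal band. The proof then depends on the stream having a beginning and on the bits being integers.
\end{remark}

Above the Nyquist rate, a bounded number of averages is enough. Fix $\eta\in(0,1/4)$ and a nonzero real Schwartz function $\varphi$ with spectrum in $[-\pi,\pi]\setminus\{0\}$ and $\sum_\ell|\varphi(t-\ell)|\leq1$. Consider the input
\begin{equation}\label{eq:model}
f(t)=f_0(t)+\kappa+\sigma\sum_{\ell\in\Z}\xi_\ell\,\varphi(t-\ell),\qquad f_0\in\B,\quad |f_0|\leq1-3\eta,\quad 0\leq\sigma\leq\eta .
\end{equation}
Here $f_0$ is arbitrary and deterministic, and the $\xi_\ell$ are uniform on $[-1,1]$. The offset $\kappa$ is uniform on $[-\eta,\eta]$ if $r=1$, and is $0$ if $r\geq2$. The initial state is uniform on $[-1,1]^r$, and all these variables are independent.

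Divide the indices into blocks $I_j:=\{n:|n-r\rho-jN|\leq\rho\}$. Call block $j$ \emph{lost} if some run has $\tilde y=y$ but $\tilde q_n\neq q_n$ for some $n\in I_j$. Let $P_j$ be the probability of this event.\footnote{The possible bit-streams form a compact set, by Montel's theorem, so the event is measurable.}

\begin{theorem}\label{thm:above}
Fix $r$, $\eta$, $\varphi$, $\lambda'>1$ and $\epsilon>0$, and let $\lambda=N\lambda'$. In the model \eqref{eq:model}, the following hold uniformly in $f_0$ and in $j\geq N^\epsilon$.
\begin{enumerate}
\item[(i)] There are $C,c>0$ such that $P_j\leq Ce^{-ck}$ for all $N$, $k$ and $\sigma$, including $\sigma=0$.
\item[(ii)] If $k\geq r+2$ is fixed, $N\to\infty$ and $\sigma\lambda^{r+1}\to\infty$, then $P_j\to0$.
\item[(iii)] If $k\leq r+1$, $N\to\infty$ and $\sigma\lambda^{r+1}\to\infty$, then $\liminf P_j>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
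Thus $k=r$ preserves the error bound \cite{DS}, $k=r+1$ is Candy's rule, and $k=r+2$ is the first choice that preserves the bits. The noise needed in (ii) may be far smaller than the error bound $\lambda^{-r}$ of \cite{DS}. Without noise, (i) shows that $O(\log T)$ averages determine $T$ given blocks with high probability, however large $\lambda$ is, provided that their indices are at least $N^\epsilon$.
\end{remark}

For the one-bit scheme, we show that the randomness cannot be dropped.

\begin{proposition}\label{prop:sharp}
Let $r=1$.
\begin{enumerate}
\item[(i)] Fix $k$, $\eta$, $\varphi$ and $\lambda'>1$. There is $c>0$ such that, for all large $N$ and all $j\geq1$, some $f_0$ has $P_j\geq c$ whenever $\sigma\leq c\lambda^{-2}$.
\item[(ii)] If $N^k+1<2^{N/2}$, then for every $\lambda\geq1$ there are two runs with the same initial state, $\tilde y=y$ and $\tilde q\neq q$.
\end{enumerate}
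\end{proposition}

So for $r=1$ and $\lambda'>1$ there are three regimes. In the worst case, invertibility requires $k\gtrsim N/\log N$. With a random initial state and offset, $P_j\to0$ uniformly in $f_0$ and $j\geq N^\epsilon$ exactly when $k\to\infty$. With noise $\sigma\gg\lambda^{-2}$ as well, it does so exactly when $k\geq3$.

\begin{remark}
Unlike the theorem of \cite{DS}, our results cannot extend to all stable schemes. For $|f|\leq1/2$, consider the chaotic modulator (cf.\ \cite{Schreier})
\[
w_n=-\tfrac14w_{n-1}+\tfrac54w_{n-2}+f(n/\lambda)-q_n,
\]
with $q_n=\pm1$ chosen to keep $|w_n|\leq1$. It is a stable first order scheme with $u_n=w_n+\frac54w_{n-1}$. Each step multiplies $\Delta w$ by $-5/4$ and adds $f(n/\lambda)-q_n$. So, for a uniform initial state, every word of length $n$ has probability $O((4/5)^n)$. For $n=N^2$ and $k=O(\log N)$, the outputs used in Theorem \ref{thm:any}(ii) take only $e^{o(n)}$ values, and recovery fails.

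We do not treat one-bit schemes of higher order, such as those of \cite{DD}, and we do not know whether bounded $k$ suffices when $\lambda'\leq1$. Our theorems are uniqueness statements for an ideal modulator. We do not give a fast decoder.
\end{remark}

\section{Proof of Theorem \ref{thm:any}}
Put $v_n=(1+u_n)/2\in[0,1]$, so that $\|v_n\|=(1-|u_n|)/2$. Given two runs, let $d$ be the integer sequence that vanishes for $n\leq0$ and satisfies $2\Delta^rd=\tilde q-q$. The following lemma says that the signs of $d$ follow a bandlimited function.

\begin{lemma}\label{lem:G}
Suppose that $\tilde q_n=q_n$ for $n\leq m$, where $m\geq0$. There is a real function $G$ with spectrum in $[-\pi,\pi]$ and $|G(t)|\leq C\lambda^r\br{t-m/\lambda}^r$, with $C=C(r)$, whose samples $G_n:=G(n/\lambda)$ satisfy
\begin{equation}\label{eq:G}
G_n=d_n+\tilde v_n-v_n\qquad(n>m).
\end{equation}
Consequently,
\begin{equation}\label{eq:pos}
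d_nG_n\geq\|v_n\|\qquad\text{whenever }d_n\neq0 .
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $m=0$, and put $e=(\tilde f-f)/2$. By \eqref{eq:run}, the sequence $g=d+\tilde v-v$ satisfies $(\Delta^rg)_n=e(n/\lambda)$ for $n\geq1$. Also $|g_n|\leq1$ for $-r<n\leq0$.

The multiplier $\big(\ii\omega/(\lambda(1-e^{-\ii\omega/\lambda}))\big)^r$ is smooth on $[-4,4]$, uniformly in $\lambda\geq1$. Applying it to $e$, with a smooth cutoff, gives a real function $e_1$ with $|e_1|\leq C$. Let $G^0$ be $\lambda^r$ times the $r$-fold integral of $e_1$ from $0$. Then $|G^0(t)|\leq C|\lambda t|^r$, and the $r$th backward difference of $G^0$ with step $1/\lambda$ is $e$. Adding a polynomial in $\lambda t$, of degree less than $r$ and with bounded coefficients, matches the $r$ initial values of $g$. This gives $G$.

By \eqref{eq:G}, $d_n\geq1$ implies $G_n\geq1-v_n$, and $d_n\leq-1$ implies $G_n\leq-v_n$. This proves \eqref{eq:pos}.
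\end{proof}

We now prove (i). We will show that the generating function of $\tilde q-q$ is small on a short arc, spread this estimate over the signal band, and then use \eqref{eq:pos}. Define
\[
V(z)=\sum_{m\geq0}(\tilde q-q)_{n_0+m}z^m,\qquad \Phi(z)=\frac{1-z^N}{N(1-z)},\qquad Y=V\Phi^k .
\]
The coefficients of $Y$ are $Y_m=(S^k(\tilde q-q))_{n_0+m-k\rho}$. Those of both $V$ and $Y$ are bounded by $C$, so $|V(z)|\leq CN$ for $|z|\leq e^{-1/N}$. With $a=k\rho-n_0$, the hypothesis gives $Y_m=0$ whenever $m\equiv a\pmod N$ and $m\leq2kN$. Hence, for $\zeta=e^{2\pi\ii/N}$ and $|z|=e^{-1/N}$,
\begin{equation}\label{eq:alias}
\Big|\sum_{|l|\leq\rho}\zeta^{-la}V(\zeta^lz)\Phi(\zeta^lz)^k\Big|=N\Big|\sum_{m\equiv a}Y_mz^m\Big|\leq CNe^{-2k}.
\end{equation}

Let $z=e^{-(1+\ii\omega)/N}$ with $|\omega|\leq1$. Then $|\Phi(z)|\geq(1-e^{-1})/\sqrt2>e^{-1}$. For $1\leq|l|\leq\rho$,
\[
\Big|\frac{\Phi(\zeta^lz)}{\Phi(z)}\Big|^2=\frac{\sinh^2\frac1{2N}+\sin^2\frac{\omega}{2N}}{\sinh^2\frac1{2N}+\sin^2\frac{\omega-2\pi l}{2N}}\leq\frac{2+1}{2+9}<e^{-1},
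\]
because $(2N\sinh\frac1{2N})^2\leq2$ and $2N|\sin\frac{\omega-2\pi l}{2N}|\geq\frac2\pi(2\pi-1)>3$. Solving \eqref{eq:alias} for the term $l=0$ gives $|V(z)|\leq CN^2e^{-k/2}$ on this arc.

The function $w\mapsto V(e^{-(1+w)/N})$ is therefore bounded by $CN^2$ on the closed right half-plane, and by $CN^2e^{-k/2}$ on the segment $[-\ii,\ii]$. For $|\omega|\leq4$, the harmonic measure of this segment at $w=(1-\ii\omega)/\lambda'$ is
\[
\frac1\pi\int_{-\lambda'}^{\lambda'}\frac{dx}{1+(x+\omega)^2}\geq\frac{\min(1,\lambda')}{50}.
\]
This $w$ corresponds to the point $z_\omega=e^{-1/N-(1-\ii\omega)/\lambda}$, which has $|1-z_\omega|\geq1/(2\lambda)$. Let
\[
D(z)=\sum_{m\geq0}d_{n_0+m}z^m=\frac{V(z)}{2(1-z)^r}.
\]
The two-constants theorem yields
\begin{equation}\label{eq:D}
|D(z_\omega)|\leq CN^2\lambda^re^{-k\min(1,\lambda')/100}\qquad(|\omega|\leq4).
\end{equation}

Apply Lemma \ref{lem:G} with $m=n_0-1$. Take a Schwartz function $\psi\geq0$ with spectrum in $[-\frac12,\frac12]$ and $\psi(0)\geq1$, and put $\Psi(t)=G(n_0/\lambda+t)\psi(t)$. Its spectrum lies in $[-4,4]$, and $|\hat\Psi|\leq C\lambda^r$. By \eqref{eq:pos}, every term of the following sum is nonnegative. Since $d_{n_0}\neq0$,
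\[
\|v_{n_0}\|\leq\sum_{m\geq0}d_{n_0+m}\Psi(m/\lambda)e^{-m/N-m/\lambda}=\frac1{2\pi}\int_{-4}^4\hat\Psi(\omega)D(z_\omega)\,d\omega .
\]
Together with \eqref{eq:D}, this proves (i).

To prove (ii), observe that
\begin{equation}\label{eq:mod}
(\Delta^rv)_n\equiv(f(n/\lambda)+1)/2\pmod1 .
\end{equation}
Each step of this recursion is an affine automorphism of the torus $(\R/\Z)^r$, so every $u_m$ is uniform on $[-1,1]$. The probability that one of the first $n$ margins is at most $\mathcal D$ is thus at most $n\mathcal D$. \qed

\section{Proof of Theorem \ref{thm:above}}
Constants may now depend on $r,\eta,\varphi,\lambda',\epsilon$. We measure time in blocks. The index $n$ sits at $x_n=(n-r\rho)/N$, so that $I_i=\{n:|x_n-i|<1/2\}$. Put $\Omega=\pi/\lambda'<\pi$ and $\Omega'=(\Omega+\pi)/2$. We use Lemma \ref{lem:G} with $m=0$ and regard $G$ as a function of $x$. Then $G_n=G(x_n)$, the spectrum of $G$ lies in $[-\Omega,\Omega]$, and
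\begin{equation}\label{eq:crude}
|G(x)|\leq CN^r\br{x}^r,\qquad |d_n|\leq CN^r\br{x_n}^r .
\end{equation}

Let $s=k-r$ and suppose that $s\geq0$. Apply \eqref{eq:comb}, with $r$ in place of $k$, to $h=S^sd$. Since $d$ vanishes to the left, $\tilde y=y$ is equivalent to
\begin{equation}\label{eq:orth}
\sum_nd_n\,b_{n-r\rho-iN}=0\qquad\text{for all }i\in\Z,
\end{equation}
where $b$ is the convolution kernel of $S^s$. If block $j$ is lost, then
\begin{equation}\label{eq:lost}
d_m\neq0\quad\text{for some $m\geq1$ with }|x_m-j|\leq r .
\end{equation}

Ties have probability zero. Condition on the $\xi_\ell$. If $r\geq2$, then \eqref{eq:mod} shows that $v_n$ is congruent to a fixed sequence plus $\sum_{a<r}\alpha_a\binom{n+r-1}{a}$, with the $\alpha_a$ independent and uniform modulo $1$. Using only $\alpha_0$ and $\alpha_1$, we see that the $v_n$ are uniform and pairwise independent. If $r=1$, the random part is $v_0+n\kappa/2$, and the same would be true of the solution of \eqref{eq:mod} if $\kappa$ were uniform on $[-1,1]$. The actual density of $\kappa$ is at most $1/\eta$ times that one. Therefore, \emph{in upper bounds for expectations of nonnegative quantities, we may treat the $v_n$ as uniform and pairwise independent}, at the cost of a constant factor.

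The next lemma replaces a bandlimited test function by a nearby one that annihilates $d$. It is proved in the Appendix.

\begin{lemma}\label{lem:spline}
There is $\theta\in(0,1)$, depending only on $\lambda'$, with the following property. Let $s\geq2$ and $M\geq2$. Let $\Psi$ be a Schwartz function with spectrum in $[-\Omega',\Omega']$ and $|\Psi(x)|\leq\br{x-z}^{-M}$ for some $z\in\R$. Then there is a function $\Psi^\sharp$ such that
\begin{enumerate}
\item[(a)] $\sum_nd_n\Psi^\sharp(x_n)=0$ for every $d$ of polynomial growth that satisfies \eqref{eq:orth};
\item[(b)] $\sum_nG(x_n)\Psi^\sharp(x_n)=N\int G\Psi$ for every $G$ of polynomial growth with spectrum in $[-\Omega,\Omega]$;
\item[(c)] $|\Psi^\sharp(x)-\Psi(x)|\leq C\theta^s\br{x-z}^{-M}$;
\item[(d)] $|\Psi^\sharp(x)-\Psi^\sharp(x')|\leq C|x-x'|^{1/2}\br{x-z}^{-M}$ for $|x-x'|\leq1$.
\end{enumerate}
Here $C$ depends only on $\lambda'$ and $M$.
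\end{lemma}

\subsection{Runs with the same decimated stream are close}
Put $p=r+\lceil(r+1)/\epsilon\rceil$, so that $j^{p-r}\geq N^{r+1}$.

\begin{lemma}\label{lem:close}
Let $s\geq2$ and $K\geq1$. With probability at least $1-C/K$, every run with $\tilde y=y$ satisfies
\begin{equation}\label{eq:close}
|G(x)|\leq\frac KN\br{x-j}^p\quad(x\in\R),\qquad\sum_{n\in I_i}|d_n|\leq K\br{i-j}^p\quad(i\in\Z).
\end{equation}
The constant $C$ does not depend on $N$ or $k$.
\end{lemma}
\begin{proof}
Let $B$ be a large integer, to be fixed below. For $i\geq1$, cut $I_i$ into $B$ pieces $J$ by cutting $[i-\frac12,i+\frac12]$ into equal intervals. Call block $i$ \emph{$Q$-regular} if
\[
\Big|\sum_{n\in J}\big(\lfloor v_n+h\rfloor-h\big)\Big|\leq\frac Q{B^2}
\]
for every piece $J$ and every $h$ in the grid $\{\ell Q/(BN):\ell\in\Z,\ |\ell|\leq B\}$. Each summand has mean zero and variance at most $|h|\leq Q/N$. By Chebyshev's inequality, regularity fails with probability at most $C_B/Q$.

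Let $K_i\geq1$ be the least power of two such that block $i$ is $Q$-regular for all powers of two $Q\geq K_i$. Summing over $Q$ gives $\Prob(K_i>K)\leq C_B/K$. Hence $K^*:=\sup_{i\geq1}K_i\br{i-j}^{-2}\geq1$ also satisfies $\Prob(K^*>K)\leq C_B/K$. The rest of the proof is deterministic, and its constants do not depend on $B$.

First consider one block $i\geq1$. Suppose that $|G|,|G'|\leq A/N$ on $[i-\frac12,i+\frac12]$, where $A\geq K_i$. Choose a power of two $Q\in[2A,4A)$. For each piece $J$ there are grid values with $h^-<G_n\leq h^+$ on $J$ and $h^+-h^-\leq3Q/(BN)$. By \eqref{eq:G}, $d_n$ is an integer in $[v_n+G_n-1,v_n+G_n]$, so
\[
\lfloor v_n+h^-\rfloor\leq d_n\leq\lfloor v_n+h^+\rfloor\qquad(n\in J).
\]
Likewise $|d_n|\leq\lfloor v_n+Q/N\rfloor-\lfloor v_n-Q/N\rfloor$. Regularity now gives
\begin{equation}\label{eq:local}
\sum_J\Big|\sum_{n\in J}(G_n-d_n)\Big|\leq\frac{16A}B,\qquad\sum_{n\in I_i}|d_n|\leq16A .
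\end{equation}

Next let $X=N\sup_x|G(x)|\br{x-j}^{-p}$, which is finite by \eqref{eq:crude}. Fix a Schwartz function $\phi$ with spectrum in $[-\Omega',\Omega']$ and $\hat\phi=1$ near $[-\Omega,\Omega]$. Then $G=G*\phi$ and $G'=G*\phi'$. Thus \eqref{eq:local} holds in every block $i\geq1$ with $A=A_i:=C(X+K^*)\br{i-j}^p$.

Apply Lemma \ref{lem:spline} to a constant multiple of $\Psi=\phi(z-\cdot)$, with $M=p+2$. By (a) and (b),
\[
NG(z)=\sum_n(G_n-d_n)\Psi^\sharp(x_n).
\]
On each piece, replace $\Psi^\sharp$ by its value at one point. By (c), (d) and \eqref{eq:local}, a block $i\geq1$ contributes at most $CB^{-1/2}A_i\br{i-z}^{-p-2}$. If $z\geq j/2$, then by \eqref{eq:crude} the blocks $i\leq0$ contribute at most $CN^{r+1}j^{r-p}\leq C$ in total. Therefore
\[
N|G(z)|\leq CB^{-1/2}(X+K^*)\br{z-j}^p+C\qquad(z\geq j/2).
\]
If $z<j/2$, then \eqref{eq:crude} directly gives $N|G(z)|\br{z-j}^{-p}\leq CN^{r+1}j^{r-p}\leq C$. Hence
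\[
X\leq CB^{-1/2}(X+K^*)+C .
\]
Fixing $B$ large yields $X\leq CK^*$. The bound $\sum_{I_i}|d_n|\leq CK^*\br{i-j}^p$ follows from \eqref{eq:local} for $i\geq1$, and from \eqref{eq:crude} for $i\leq0$. The tail bound for $K^*$ finishes the proof.
\end{proof}

\subsection{Proof of (i)}
We may assume that $s\geq2$. Fix a Schwartz function $\psi\geq0$ with $\psi\geq1$ on $[-r,r]$ and with spectrum in $|\omega|\leq\min(\Omega,\Omega'-\Omega)$. Suppose that the event of Lemma \ref{lem:close} occurs and that block $j$ is lost. The function $\Psi=G\,\psi(\cdot-j)$ satisfies $|\Psi(x)|\leq CKN^{-1}\br{x-j}^{-p-2}$. Take $m$ as in \eqref{eq:lost}. By \eqref{eq:pos}, Lemma \ref{lem:spline}(a),(c) and \eqref{eq:close},
\[
\|v_m\|\leq\sum_nd_n\Psi(x_n)=\sum_nd_n(\Psi-\Psi^\sharp)(x_n)\leq C\theta^sK^2/N .
\]
There are $O(N)$ possible indices $m$, so $P_j\leq C/K+C\theta^sK^2$. Choose $K=\theta^{-s/3}$. \qed

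\subsection{The effect of the noise}
Put $\delta=\sigma\lambda^r/2$ and $L=N\delta$. In (ii) and (iii) we have $L\to\infty$. Call $n$ \emph{$K$-critical} if $\|v_n\|\leq K/N$. Call a tuple of indices \emph{$\tau$-separated} if their positions $x_n$ are pairwise at least $\tau$ apart. Fix $R\geq1$ and let $W=\{n:|x_n-j|\leq R\}$. For large $N$, all indices in $W$ are positive.

\begin{lemma}\label{lem:noise}
There are a random sequence $w$, weights $0\leq\mu_n\leq C(\delta+1)$ and an event $\G$, the last two determined by $w$, with the following properties. The sum $\mu=\sum_{n\in W}\mu_n$ satisfies
\begin{equation}\label{eq:mu}
\mu\leq C_RL\ \text{ on }\G,\qquad\Prob(\G^c)\leq C_R/L,\qquad\E[\mu^2\mathbf 1_{\G^c}]\leq C_RL .
\end{equation}
For fixed $m,\tau,K$ and large $N$, every $\tau$-separated tuple $n_1,\dots,n_m\in W$ satisfies
\begin{equation}\label{eq:mpoint}
\Prob(n_1,\dots,n_m\text{ are $K$-critical}\mid w)\leq C_{m,\tau,R}\,(K/L)^m\mu_{n_1}\cdots\mu_{n_m}.
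\end{equation}
\end{lemma}
\begin{proof}
Define $\varphi_\lambda$ by $\hat\varphi_\lambda=\hat\varphi/(\lambda(1-e^{-\ii\omega/\lambda}))^r$. As $\lambda\to\infty$, it converges in the Schwartz space to the function $\varphi_\infty$ with $\hat\varphi_\infty=\hat\varphi/(\ii\omega)^r$. Put
\begin{equation}\label{eq:H}
H_n=\delta\sum_\ell\xi_\ell\,\varphi_\lambda(n/\lambda-\ell),\qquad w_n=v_n-H_n\bmod1 .
\end{equation}
Then $|H_n|\leq C_1\delta$, and $2\Delta^rH$ is the sampled noise. So $w$ solves \eqref{eq:mod} with $f$ replaced by $f_0+\kappa$, and its initial values are uniform given $(\xi,\kappa)$. Hence $w$ is independent of $\xi$ and has the law of $v$ for $\sigma=0$.

Let $\mu_n$ be the number of integers within $2C_1\delta$ of $w_n$, and let $\bar\mu=4C_1\delta|W|$. Each $\mu_n$ takes at most two values, which are adjacent, so its variance is at most its mean $4C_1\delta$. Pairwise independence gives $\E(\mu-\bar\mu)^2\leq C\bar\mu$. Take $\G=\{\mu\leq2\bar\mu\}$. Off $\G$ we have $\mu\leq2(\mu-\bar\mu)$, and \eqref{eq:mu} follows.

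For distinct $t_1,\dots,t_m$, the vectors $(\varphi_\infty(t_a-\ell))_{a\leq m}$, $\ell\in\Z$, span $\R^m$. Indeed, if $\sum_ac_a\varphi_\infty(t_a-t)$ vanishes for $t\in\Z$, then it vanishes identically by the sampling theorem. Then $\sum_ac_ae^{\ii\omega t_a}=0$ on an open set, so $c=0$.

Up to a common integer translation, the tuples $(n_a/\lambda)_{a\leq m}$ in question lie in a fixed compact set of tuples with distinct entries. Thus, for large $N$, each matrix $(\varphi_\lambda(n_a/\lambda-\ell))_{a,\ell}$ has an $m\times m$ minor that is bounded away from zero, uniformly. Conditioning on the remaining $\xi_\ell$ shows that $(H_{n_1},\dots,H_{n_m})$ has density at most $C_{m,\tau,R}\,\delta^{-m}$. Once $K\leq C_1L$, and given $w$, criticality confines this vector to $\mu_{n_1}\cdots\mu_{n_m}$ cubes of side $2K/N$. This proves \eqref{eq:mpoint}.
\end{proof}

\subsection{Proof of (ii)}
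The idea is that a loss forces an exact relation among the positions of a few critical indices, which the noise makes unlikely.

For $s\geq2$, the kernel $b$ takes each nonzero value at most twice. To see this, write $b=b^{(s)}$. It is even and is positive exactly on $[-s\rho,s\rho]$. The identity
\[
N\big(b^{(s)}_n-b^{(s)}_{n+1}\big)=b^{(s-1)}_{n-\rho}-b^{(s-1)}_{n+\rho+1}
\]
shows by induction that this difference is positive for $0\leq n\leq s\rho$.

Fix $K\geq1$, and take $R=k$ and $K'=K\br{R}^p$. Suppose that the event of Lemma \ref{lem:close} occurs, that block $j$ is lost, and that $N>K'$. For $n\in W$, \eqref{eq:G} and \eqref{eq:pos} show that $d_n\in\{0,\pm1\}$, and that $d_n\neq0$ only if $n$ is $K'$-critical. Apply \eqref{eq:orth} to the block $i$ that contains the index in \eqref{eq:lost}. Here $|i-j|\leq r$, and only indices in $W$ are involved. We obtain distinct $K'$-critical indices $n_1,\dots,n_m\in W$, with $m\geq1$, such that
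\begin{equation}\label{eq:relation}
\sum_{a=1}^m\pm b_{n_a-r\rho-iN}=0,\qquad\text{with every term nonzero.}
\end{equation}

The expected number of $K'$-critical indices in $W$ is at most $C_RK'$. The expected number of pairs of them at distance less than $\tau$ is at most $C_RK'^2\tau$. Outside an event of probability $C_R(K'/m_0+K'^2\tau)$, we therefore have $m\leq m_0$, and the tuple is $\tau$-separated.

Fix $m\leq m_0$, $i$ and the signs. In \eqref{eq:relation}, the indices $n_1,\dots,n_{m-1}$ leave at most two choices for $n_m$. Sum \eqref{eq:mpoint} over the separated solutions. On $\G$, the conditional probability that one of them is critical is
\[
O\big(L^{-m}\mu^{m-1}(\delta+1)\big)=O(1/N+1/L).
\]
Since also $\Prob(\G^c)\to0$, we conclude that
\[
\limsup P_j\leq C/K+C_R(K'/m_0+K'^2\tau),
\]
uniformly in $f_0$ and $j$. Let $m_0\to\infty$ and $\tau\to0$, and then $K\to\infty$. \qed

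\subsection{Proof of (iii)}
We construct a second run. Let $G$ be any real Schwartz function of $x$ with spectrum in $[-\Omega,\Omega]$ and $\sup|G|=O(1/N)$. For $n>-r$, put
\begin{equation}\label{eq:flip}
d_n=\lfloor v_n+G_n\rfloor,\qquad\tilde v_n=v_n+G_n-d_n .
\end{equation}
For large $N$ this defines a run with bits $q+2\Delta^rd$ and input $f+2\Delta^rG\in\B$, where the differences of $G$ have step $1/N$. Call $n$ a \emph{flip} if $d_n\neq0$. This happens when $v_n$ lies in an interval of length $|G_n|$, and it implies $\|v_n\|\leq|G_n|$.

Choose $G(x)=8AN^{-1}(x-j)\psi(x-j)$, with $\psi$ as in the proof of (i) and $A>0$ small. Then $\pm G_n\geq A/N$ on
\[
J_\pm:=\{n:\pm(x_n-j)\in[1/8,3/8]\}\subset I_j .
\]
Let $\mathcal F$ be the event that there are exactly two flips, one in $J_+$ and one in $J_-$. On $\mathcal F$, block $j$ is lost. For $k=r+1$, this is because $d$ has zero sum over every block, which is \eqref{eq:orth}. For $k\leq r$, \eqref{eq:comb} shows that $\tilde y-y$ involves only those $d_n$ with $x_n$ within $r/N$ of $\frac12\Z$, and these vanish for large $N$.

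It remains to bound $\Prob(\mathcal F)$ from below. Let $0<\tau<1/8$, and define the following counts:
\begin{itemize}
\item $Z$ counts pairs of flips in $J_+\times J_-$;
\item $Z_1$ counts ordered pairs of distinct flips at distance less than $2\tau$, the first in $J_+\cup J_-$;
\item $Z_2$ counts pairs consisting of a flip in $J_+$ and a flip outside $W$;
\item $Z_3$ counts ordered $\tau$-separated triples of flips in $W$.
\end{itemize}
We claim that
\begin{equation}\label{eq:Z}
Z\leq\mathbf 1_{\mathcal F}+2Z_1+Z_2+Z_3 .
\end{equation}
If $Z=1$ and $\mathcal F$ fails, a third flip contributes to $Z_1$, $Z_2$ or $Z_3$. Suppose that $Z\geq2$. If the flips in $J_+$, or those in $J_-$, have diameter at least $2\tau$, then each pair counted by $Z$ extends to a separated triple, and $Z\leq Z_3$. Otherwise the larger of the two clusters has $m\geq2$ members, and $Z\leq m^2\leq2m(m-1)\leq2Z_1$. This proves \eqref{eq:Z}.

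For $(n,n')\in J_+\times J_-$ and large $N$, the pair $(v_n,v_{n'})$ has density at least $1/2$ on the unit square. For $r\geq2$ this is independence. For $r=1$ it holds because $v_n$ is uniform given $\kappa$, while $(n-n')\kappa/2$ is uniform on an interval of length at least $\eta N/4\geq1$. As $|J_\pm|\geq N/5$, we get $\E Z\geq A^2/50$.

Pairwise independence gives $\E Z_1\leq C\tau A^2$ and $\E Z_2\leq CA^2/R$. Every flip is $CA$-critical, so Lemma \ref{lem:noise} gives
\[
\E[Z_3\mathbf 1_{\G}]\leq C_{\tau,R}A^3,\qquad\E[Z\mathbf 1_{\G^c}]=O(1/L).
\]
Multiply \eqref{eq:Z} by $\mathbf 1_{\G}$ and take expectations:
\[
\liminf\Prob(\mathcal F)\geq A^2\big(1/50-C\tau-C/R-C_{\tau,R}A\big).
\]
This is positive if we choose $\tau$ small and $R$ large, and then $A$ small. \qed

\section{Proof of Proposition \ref{prop:sharp}}
We begin with (i), allowing constants to depend on $k$. The plan is to force flips in Prouhet's pattern. Let $M=2^k$, and define signs $\chi_\ell$ by
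\[
\sum_{0\leq\ell<M}\chi_\ell z^\ell=\prod_{0\leq a<k}(1-z^{2^a}).
\]
Suppose that $d_{n_0+\ell m}=\chi_\ell$ for $0\leq\ell<M$, that $d$ vanishes elsewhere, and that the integers from $n_0$ to $n_0+Mm$ lie in $J_+$. The generating polynomial of $d$ is divisible by $(1-z)^k$. Hence $\Delta d=\Delta^ke$ for a sequence $e$ supported in $J_+$. By \eqref{eq:comb}, $\tilde y=y$ for large $N$, so block $j$ is lost.

Put $h=1/(10M)$ and $z_\ell=j+1/4+\ell h$ for $0\leq\ell<M$. Multiply $\psi(\cdot-j)$ by a polynomial to obtain $\gamma$ with $\gamma(z_\ell)=\chi_\ell$. Let
\[
F(x)=c_0\,(\psi*\br{\cdot}^{-M})(x-j)\prod_{\ell<M}(x-z_\ell),
\]
with $c_0>0$ so small that $|F|\leq1$. The convolution is comparable to $\br{x-j}^{-M}$, so $|F|\geq c_1>0$ at distance at least $h/2$ from the $z_\ell$. Both $F$ and $\gamma$ have spectrum in $[-\Omega,\Omega]$ and bounded derivative.

For a small $\tau>0$, take $f_0=2N^{-1}\Delta(F-\tau\gamma)$, with step $1/N$ in $x$, and use \eqref{eq:flip} with $G=2\tau\gamma/N$. If $\sigma\leq\tau^2\lambda^{-2}$, then \eqref{eq:mod} and \eqref{eq:H} give
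\[
v_n\equiv\beta+\alpha n+N^{-1}\big(F(x_n)-\tau\gamma(x_n)+O(\tau^2)\big)\pmod1,
\]
where $\alpha=(1+\kappa)/2$, and $\beta$ is uniform modulo $1$ and independent of $\alpha$.

Consider the event that there are a reduced fraction $a/m$ and an integer $n_0$ with
\[
|m/N-h|\leq\tau^2,\quad|x_{n_0}-z_0|\leq\tau^2,\quad|\alpha-a/m|\leq\tau^2/N^2,\quad\|\beta+\alpha n_0\|\leq\tau^2/N .
\]
For small $\tau$, different triples $(a,m,n_0)$ give disjoint events. Indeed, distinct fractions differ by at least $N^{-2}$, and for a given fraction, distinct admissible $n_0$ give values $an_0/m$ that are at least $1/m$ apart modulo $1$. Coprime pairs have density $6/\pi^2$, so for large $N$ there are at least $c\tau^2N^2$ admissible fractions within $\eta/4$ of $1/2$. There are also at least $\tau^2N$ admissible $n_0$. The event therefore has probability at least $c\tau^8$.

On this event, for $|x_n-j|\leq1/\tau$,
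\[
\beta+\alpha n\equiv a(n-n_0)/m+O\big(\tau^2\br{x_n-j}/N\big)\pmod1 .
\]
For small $\tau$, there are three cases in this range.
\begin{itemize}
\item If $m\nmid n-n_0$, then $\|v_n\|\geq1/m-2/N>|G_n|$, so $n$ is not a flip.
\item If $n=n_0+\ell m$ with $\ell\notin[0,M)$, then $x_n=z_0+\ell h+O(\tau)$. Hence $\|v_n\|\geq(c_1-C\tau)/N>|G_n|$, so $n$ is not a flip.
\item If $n=n_0+\ell m$ with $0\leq\ell<M$, then $x_n=z_\ell+O(\tau^2)$. Hence $v_n\equiv(-\tau\chi_\ell+O(\tau^2))/N$ and $G_n=(2\tau\chi_\ell+O(\tau^2))/N$, so $d_n=\chi_\ell$.
\end{itemize}
Since $\gamma$ decays rapidly, the probability of a flip with $|x_n-j|>1/\tau$ is at most $C\tau^9$. Thus $P_j\geq c\tau^8-C\tau^9$, and fixing $\tau$ small proves (i).

To prove (ii), return to the variable $t$. Let $g$ be a strictly positive Schwartz function with spectrum in $[-\pi,\pi]$, for instance $\psi*e^{-|\cdot|}$ with $\psi$ of narrow spectrum. For each $\Lambda\subset\{2,4,\dots,2T\}$, put
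\[
G(t)=c_\Lambda\,g(t)\prod_{n\in\Lambda}\big((\lambda t-n)^2-1\big).
\]
Choose the constants $c_\Lambda>0$ so that $G(0)$ is the same for all $\Lambda$ and $|G|<1/4$. For even $n$, we have $G(n/\lambda)<0$ exactly when $n\in\Lambda$.

Let $v_n$ be the fractional part of $n/2+G(n/\lambda)$. This is a run with input $2(G(t)-G(t-1/\lambda))$ and bits
\[
q_n=2\Delta\big(\lfloor n/2\rfloor-\mathbf 1_\Lambda(n)\big)-1 .
\]
We obtain $2^T$ distinct streams with the same initial state, all agreeing outside $[2,2T+1]$. They can differ in at most $2T/N+k+1$ outputs $y_j$, and each output takes at most $N^k+1$ values. If $N^k+1<2^{N/2}$ and $T$ is large, two of them have the same decimated stream. \qed

\appendix
\begin{proof}[Proof of Lemma \ref{lem:spline}]
The symbol of $S$ is $\Gamma(\omega)=\sin(N\omega/2)/(N\sin(\omega/2))$. For $|l|\leq\rho$ and $|\omega|\leq\pi$, define $m_0=1$ and, for $l\neq0$,
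\[
m_l(\omega)=\frac{\Gamma((\omega+2\pi l)/N)}{\Gamma(\omega/N)}=(-1)^l\frac{2N\sin\frac{\omega}{2N}}{2N\sin\frac{\omega+2\pi l}{2N}} .
\]
Let $\hat\Psi_l=m_l^s\hat\Psi$, and put
\[
\Psi^\sharp(x)=\sum_{|l|\leq\rho}e^{2\pi\ii lx}\Psi_l(x).
\]

Convolving the identity $N\mathbf 1_{N\Z}(n)e^{\ii\omega n/N}=\sum_{|l|\leq\rho}e^{\ii(\omega+2\pi l)n/N}$ with $b$ gives
\[
N\sum_ie^{\ii\omega i}b_{n-iN}=\sum_{|l|\leq\rho}\Gamma\Big(\frac{\omega+2\pi l}N\Big)^se^{\ii(\omega+2\pi l)n/N}.
\]
Multiply by $\hat\Psi(\omega)\Gamma(\omega/N)^{-s}/(2\pi)$ and integrate. We find that $\Psi^\sharp(x_n)=\sum_ic_ib_{n-r\rho-iN}$, with rapidly decreasing coefficients $c_i$. This proves (a).

The spectrum of $e^{2\pi\ii lx}G\Psi_l$ lies in $2\pi l+(-2\pi,2\pi)$. This set meets $2\pi N\Z$ only when $l=0$, and then only at $0$. Poisson summation proves (b).

Fix $\Omega''\in(\Omega',\pi)$, and let $|\omega|\leq\Omega''$ and $l\neq0$. Then $\pi\leq|\omega+2\pi l|\leq\pi N$, so
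\[
|m_l(\omega)|\leq\frac{\sin(\Omega''/2N)}{\sin(\pi/2N)}\leq\sin(\Omega''/2)=:\theta_0<1 .
\]
The second inequality holds because $\sin(cx)/\sin x$ increases on $(0,\pi/2]$ for $0<c<1$. The denominator of $m_l$ has modulus at least $2|l|$. Its derivatives, and the numerator with its derivatives, are uniformly bounded. Hence $|m_l^{(a)}|\leq C_a/|l|$ for all $a\geq0$.

Fix $\theta\in(\theta_0,1)$. The $a$th derivative of $m_l^s$ is a sum of $s^a$ products of $s$ factors, at most $a$ of which are differentiated. Use the bound $C_a/|l|$ on the differentiated factors and on at least two factors in all, and use $\theta_0$ on the rest. This gives $|(m_l^s)^{(a)}|\leq C_a\theta^sl^{-2}$.

After multiplying $m_l^s$ by a fixed smooth cutoff, equal to $1$ on $[-\Omega',\Omega']$ and supported in $[-\Omega'',\Omega'']$, we obtain $\Psi_l=\Psi*g_l$ with
\[
|g_l(x)|+|g_l'(x)|\leq C\theta^sl^{-2}\br{x}^{-M}.
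\]
Consequently $|\Psi_l(x)|+|\Psi_l'(x)|\leq C\theta^sl^{-2}\br{x-z}^{-M}$. Summing over $l\neq0$ proves (c). The cutoff alone gives $|\Psi'(x)|\leq C\br{x-z}^{-M}$. Finally, $|e^{2\pi\ii lx}-e^{2\pi\ii lx'}|\leq C|l|^{1/2}|x-x'|^{1/2}$ and $\sum_{l\neq0}|l|^{-3/2}<\infty$, which proves (d).
\end{proof}

\end{document}
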